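\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{The Exact Optimal Rate of Uniformly Sampled\\ Gradient Methods in the Proximal Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ convex $L$-smooth functions plus a $\mu$-strongly convex regularizer, by methods that sample the functions uniformly at random. The optimal complexity of this problem is known up to a constant factor. We determine the optimal linear rate exactly. For every $n$ and every $\kappa=L/\mu\ge1$, the best rate achievable with one sample per iteration is $1-\theta/n$, where $\theta$ is the positive root of $(n+\kappa)\theta^2+2n\theta=3n+\kappa/(1+\kappa)$. An explicit method attains this rate, and a matching lower bound holds without any linear span assumption. For $1\ll n\ll\kappa$, the optimal work is therefore $(1+o(1))\sqrt{n\kappa/3}\,\log(1/\epsilon)$. We also give a mini-batch method. It is exactly optimal for the full batch, and it has the optimal leading constant for all batch sizes well below or well above an explicit threshold. Near the threshold it is asymptotically within a factor of two of optimal.
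\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the composite finite-sum problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\{P(x)\eqdef F(x)+R(x)\},\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Each $f_i$ is convex with an $L$-Lipschitz gradient. The convex function $R$ may be nonsmooth and is accessed through $\prox_{hR}(z)=\arg\min_x\{\frac12\|x-z\|^2+hR(x)\}$. We write $\mu$ for the strong convexity constant, $\kappa=L/\mu$ for the condition number, and $x_*$ for the minimizer. Work is counted in component gradients.

\subsection{Semi-stochastic methods}

Variance-reduced methods such as SVRG \cite{SVRG} and SAGA \cite{SAGA} solve \eqref{eq:P} at a linear rate. Kone\v{c}n\'y, Liu, Richt\'arik and Tak\'a\v{c} \cite{mS2GD} introduced mS2GD, which alternates a full gradient with up to $m$ proximal steps of size $h$, each using a uniformly random mini-batch of $b$ components. Their main theorem states that, for $h\le1/L$ and $4hL\alpha(b)<1$, an epoch reduces the expected objective gap by the factor
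\[
\frac{1}{mh\mu(1-4hL\alpha(b))}+\frac{4hL\alpha(b)(m+1)}{m(1-4hL\alpha(b))},
\qquad \alpha(b)\eqdef\frac{n-b}{b(n-1)}.
\]
(We set $\alpha(n)=0$ also when $n=1$.) They deduce that $O((n+\kappa)\log(1/\epsilon))$ work suffices when $b\le29$.

\subsection{Accelerated methods}

Acceleration reduces the work to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ \cite{LanZhou,Katyusha,SSNM}. Katyusha \cite{Katyusha} and DASVRDA \cite{DASVRDA} keep this bound for batch sizes up to order $\sqrt n$. For $\kappa\ge n$ this order is optimal \cite{LanZhou,WS}, so what remains to be found is the rate itself. Zhou, So and Cheng \cite{ZSC} improved the constants in the upper bounds, but those constants do not meet the known lower bounds.

\subsection{Exact rates}

For $n=1$ the optimal rate is known. The triple momentum method \cite{TMM} converges in squared distance at the rate $(1-1/\sqrt{1+\kappa})^2$, where $1+\kappa$ is the condition number of $F+\frac\mu2\|\cdot\|^2$. Drori and Taylor \cite{DT} proved that this rate cannot be improved. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor \cite{ProxTMM} extended the method to the proximal setting. We know of no corresponding result for randomized methods with $n>1$.

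\section{Contributions}

We determine how far the rate of mS2GD can be improved by methods that sample as it does. Let $\theta$ be the positive root of
\begin{equation}\label{eq:theta}
(n+\kappa)\theta^2+2n\theta=3n+\frac{\kappa}{1+\kappa},
\end{equation}
and let
\begin{equation}\label{eq:N}
N\eqdef\frac{n+\sqrt{4n^2+3n\kappa}}{3},\qquad \gamma\eqdef\frac1{\sqrt{1+\kappa}}.
\end{equation}
The numbers $N$ and $n/\theta$ agree up to a factor $1+\frac1{3n}$.

First, for every $b$ we give a method that needs $\frac Nb+\frac{\sqrt{1+\kappa}}2$ iterations per unit of $\log(1/\epsilon)$ (Theorem~\ref{thm:main}). After one initial pass, each iteration uses exactly $b$ gradients and one proximal step. Second, for $b=1$ a simpler method has the rate $1-\theta/n$ (Theorem~\ref{thm:serial}). Third, no method using uniform mini-batches of size $b$ has a rate better than $1-b\theta/n$ (Theorem~\ref{thm:lower}). Thus $1-\theta/n$ is the exact optimal rate for $b=1$. For $n=1$ it is the triple momentum rate.

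The results have the following limits. The gain over earlier accelerated methods is a constant factor in the exponent, as it must be when $\kappa\ge n$. As in \cite{LanZhou,Katyusha,SSNM}, we assume that the strong convexity sits in $R$ or can be moved there. This is more than is assumed in \cite{mS2GD}; see Section~\ref{sec:ass}. Our methods store $O(n)$ vectors, whereas mS2GD stores $O(1)$. Finally, exactness refers to uniform sampling. For other ways of choosing the indices, we prove only that they cannot gain more than a factor $2/\sqrt3<1.16$ as $\kappa/n\to\infty$.

\section{The Algorithm}

In the algorithms and proofs we divide $P$ by $L$, so that $L=1$ and $\mu=1/\kappa$. We write $[n]=\{1,\dots,n\}$, and $\avg$ for the average over $i\in[n]$.

\subsection{Relaxed gradient tables}

As in \cite{LanZhou,SSNM,ZSC}, each component has its own query point, which is pulled towards a common iterate. For component $i$ we store the gradient step $u_i=y-\nabla f_i(y)$ taken from its last query point $y$, and a control variate $c_i$. We maintain $\bar c=\avg c_i$.

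The new ingredient is the way these are used. SAGA overwrites $c_i$ with the fresh gradient. We move $c_i$ only part of the way, about half when $\kappa\gg n$, and we form the next query from $u_i+c_i$ instead of $y$. This raises the coefficient of the term that absorbs the variance from about $1/2$ to about $3/4$ (Lemma~\ref{lem:table}).

\subsection{The mini-batch method}

Algorithm~\ref{alg:mb}, mini-batch variance-reduced triple momentum (mVRTM), has one parameter $\delta\in(0,1)$. It determines
\begin{equation}\label{eq:par}
\rho=(1-\delta)^2,\quad p=\frac bn,\quad \vartheta=\frac{1-\rho}{p},\quad
\omega=\sqrt{\frac{\kappa\delta^2}{1-\delta^2}},\quad h=\frac{\kappa\delta}{1-\delta}.
\end{equation}
With $\hat z_k\eqdef(3-\delta)z_k-\rho z_{k-1}$, the query points are
\begin{equation}\label{eq:y}
y_{i,k}=\frac{\omega\rho\,y_{i,k-1}+(1-\omega)p(1-\vartheta)(u_i+c_i)+\frac{\delta}{1+\delta}\hat z_k}{\omega+(1-\omega)p}.
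\end{equation}
Since $\frac\delta{1+\delta}(3-\delta-\rho)=1-\rho$, this is an affine combination of $y_{i,k-1}$, $u_i+c_i$, $z_k$ and $z_{k-1}$. The idea of mixing the previous point with a stored anchor is from Katyusha \cite{Katyusha}. The points \eqref{eq:y} are defined for all $i$, but only the sampled ones are computed (Section~\ref{sec:impl}).

\begin{algorithm}[H]
\caption{mVRTM}\label{alg:mb}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$, $b\in[n]$, $\delta\in(0,1)$
\State $c_i\gets\nabla f_i(x_0)$, $u_i\gets x_0-c_i$, $y_{i,-1}\gets x_0$ for all $i$
\State $z_{-1}\gets x_0$, $G_{-1}\gets\bar c$, $z_0\gets\prox_{hR}(z_{-1}-hG_{-1})$
\For{$k=0,1,2,\dots$}
\State Define $y_{i,k}$ by \eqref{eq:y}
\State Draw $A_k\subseteq[n]$ uniformly among the sets of size $b$
\State $e_i\gets\nabla f_i(y_{i,k})-c_i$ for $i\in A_k$
\State $G_k\gets\bar c+\frac1b\sum_{i\in A_k}e_i$
\State $z_{k+1}\gets\prox_{hR}(z_k-hG_k)$
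\State $u_i\gets y_{i,k}-\nabla f_i(y_{i,k})$ and $c_i\gets c_i+\frac{1+\vartheta}2e_i$ for $i\in A_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The serial method}

For $b=1$, Algorithm~\ref{alg:ser} removes the remaining lower-order loss. With $\theta$ from \eqref{eq:theta}, its constants are
\begin{equation}\label{eq:const}
\begin{gathered}
a=\frac{1+\theta}2,\qquad \nu=\frac1{1+(1+\kappa)\theta},\qquad \zeta=\frac{\kappa}{2n(1+\kappa)},\qquad V=\frac\zeta\nu,\\
\hat\mu=\mu(1-2\nu)-\nu^2,\qquad \hat h=\frac{\theta(1-2\nu)}{2\hat\mu(n-\theta)}.
\end{gathered}
\end{equation}
They are all positive by Lemma~\ref{lem:const}.

\begin{algorithm}[H]
\caption{VRTM}\label{alg:ser}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$
\State $u_i\gets x_0-\nabla f_i(x_0)$, $c_i\gets\nabla f_i(x_0)-\nu x_0$ for all $i$
\For{$k=0,1,2,\dots$}
\State $z\gets\prox_{\frac{\hat h}{1+\hat h\nu}R}\big((x_k-\hat h\bar c)/(1+\hat h\nu)\big)$
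\State Draw $i\in[n]$ uniformly
\State $y\gets(1-\theta)(u_i+c_i+\nu z)+\theta z$
\State $e\gets\nabla f_i(y)-c_i-\nu z$
\State $x_{k+1}\gets z-Ve$, \ $u_i\gets y-\nabla f_i(y)$, \ $c_i\gets c_i+ae$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}

This section states the results and draws their consequences. The theorems are proved in the appendices.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{ass1}
Each $f_i:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass2}
$R:\R^d\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, and $\kappa=L/\mu\ge1$.
\end{assumption}

Strong convexity common to all the $f_i$ can be moved into $R$. The initial error is measured by
\[
\Delta_0\eqdef F(x_0)-F(x_*)-\ip{\nabla F(x_*)}{x_0-x_*}+\tfrac\mu2\|x_0-x_*\|^2,
\]
which is at most $P(x_0)-P(x_*)$ and at most $\frac{L+\mu}2\|x_0-x_*\|^2$.

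In \cite{mS2GD}, only the sum $P$ is assumed $\mu$-strongly convex. Our lower bounds apply to that larger class as well. Our upper bounds extend to it, with a logarithmic loss, by the usual proximal point reduction. The minimizer $x'$ of $P+\frac\mu2\|\cdot-x\|^2$ satisfies $\|x'-x_*\|\le\frac12\|x-x_*\|$ and $\|x'-x\|\le\|x-x_*\|$. By Theorem~\ref{thm:main}, $O((N+b\sqrt\kappa)\log(2\kappa))$ work finds $x'$ with mean squared error $\frac1{16}\|x'-x\|^2$. Each such restart therefore reduces the expected squared distance to $x_*$ by the factor $9/16$. We do not claim that this extension is optimal.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold and let $b\in[n]$. Suppose that the parameters \eqref{eq:par} satisfy $\omega\le1$, $\vartheta\le1$ and
\begin{equation}\label{eq:cond}
4\alpha(b)\,\omega^2\le p(1-\omega)^2(1-\vartheta)(3+\vartheta).
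\end{equation}
Then the iterates of mVRTM satisfy
\[
\Exp\|z_k-x_*\|^2\le\frac{2\Delta_0}{\mu}(1-\delta)^{2k}\qquad(k\ge0).
\]
For every $b$, the conditions hold with $\delta=(\sqrt{1+\kappa}+2N/b)^{-1}$.
\end{theorem}

One more pass turns this into a bound on the objective. For any $x$, the point $x^+=\prox_{R/L}(x-\frac1L\nabla F(x))$ satisfies $P(x^+)-P(x_*)\le\frac L2\|x-x_*\|^2$ \cite{fista}. Hence $\Exp[P(z_k^+)-P(x_*)]\le\epsilon[P(x_0)-P(x_*)]$ once
\begin{equation}\label{eq:iters}
k\ge\Big(\frac Nb+\frac{\sqrt{1+\kappa}}2\Big)\log\frac\kappa\epsilon.
\end{equation}

\subsection{Special cases: $b=1$ and $b=n$}

For $b=n$ we have $\alpha(b)=0$, so Theorem~\ref{thm:main} allows $\delta=\gamma$ and $\omega=1$. This recovers the proximal triple momentum rate $(1-\gamma)^2$ of \cite{ProxTMM}. For $b=1$ we have the following result.

\begin{theorem}\label{thm:serial}
Under Assumptions~\ref{ass1} and~\ref{ass2}, the iterates of VRTM satisfy
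\[
\Exp\|x_k-x_*\|^2\le\frac{12\Delta_0}{\mu}\Big(1-\frac\theta n\Big)^k\qquad(k\ge0).
\]
\end{theorem}

\subsection{Optimal convergence rate}

By a \emph{method} we mean any randomized procedure of the following form. It knows $R$ and works in $T$ rounds. In each round it submits queries $(i,x)$ simultaneously and receives $f_i(x)$ and $\nabla f_i(x)$ for each of them. It then outputs a point $\hat x$. The queries and the output are arbitrary measurable functions of the earlier answers and the random bits. The number of queries is bounded independently of $d$.

A method is \emph{uniformly sampled} if it has three further properties. Batch sizes $b_1,\dots,b_T\in\{0,\dots,n\}$ are chosen before the run, possibly at random. Given the sizes, sets $A_t\subseteq[n]$ with $|A_t|=b_t$ are drawn uniformly and independently. Round $t$ queries only components in $A_t$.

A full gradient is a round with $b_t=n$, and a sampled component may be queried at several points in the same round. The class therefore contains mS2GD, SVRG, SAGA, and both of our algorithms.

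\begin{theorem}\label{thm:lower}
Fix $n$, $L$, $\mu$ with $\kappa\ge1$, a number $c\in(0,1)$, and a method with $T$ rounds started at $x_0=0$. In each case below and for all large $d$, there is a problem satisfying Assumptions~\ref{ass1} and~\ref{ass2}, with $R=\frac\mu2\|\cdot\|^2$ and $x_*\ne x_0$, on which $\Exp\|\hat x-x_*\|^2\ge c\,\Pi\,\|x_0-x_*\|^2$.
\begin{enumerate}
\item[(i)] If the method is uniformly sampled, one can take $\Pi=\Exp\prod_{t=1}^T(1-\theta b_t/n)$.
\item[(ii)] For any method, one can take $\Pi=(1-\gamma)^{2T}$.
\item[(iii)] If $\kappa\ge n$ and the method makes at most $W$ queries, one can take $\Pi=\big(1-\sqrt{n/(n+\kappa)}\big)^{2W/n}$.
\end{enumerate}
\end{theorem}

Part (i) is the new statement. Parts (ii) and (iii) are randomized versions of the rate bound of Drori and Taylor \cite{DT}, for one problem and for $n$ separable copies; they follow from the same proof. On all these instances $P$ is $(L+\mu)$-smooth, so the bounds also hold for the relative objective gap after division by $1+\kappa$.

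Consider uniformly sampled methods that make one full pass followed by $k$ rounds of batch size $b$. Let $\rho_*(b)$ be the infimum of all $\rho$ for which such methods can guarantee $\Exp\|\hat x-x_*\|^2\le C\rho^k\|x_0-x_*\|^2$, with $C$ independent of $k$, $d$ and the problem.

\begin{cor}\label{cor}
For all $n\ge1$ and $\kappa\ge1$,
\[
\rho_*(1)=1-\frac\theta n,\qquad \rho_*(n)=\Big(1-\frac1{\sqrt{1+\kappa}}\Big)^2.
\]
For every $b\in[n]$,
\begin{equation}\label{eq:two}
\max\Big\{\frac{3n}{3n+1}\cdot\frac Nb,\ \frac{\sqrt{1+\kappa}}2\Big\}-1
\le\frac1{\log(1/\rho_*(b))}\le\frac Nb+\frac{\sqrt{1+\kappa}}2 .
\end{equation}
\end{cor}

\begin{proof}
Theorem~\ref{thm:lower} gives $\rho_*(b)\ge\max\{1-b\theta/n,(1-\gamma)^2\}$. Theorems~\ref{thm:main} and~\ref{thm:serial} give the upper bounds. For \eqref{eq:two}, use $x\le-\log(1-x)\le x/(1-x)$ and the bound $n/\theta\ge\frac{3n}{3n+1}N$ from Lemma~\ref{lem:const}.
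\end{proof}

\subsection{Mini-batch speedup}

The two terms of the upper bound in \eqref{eq:two} are equal at $b_0=2N/\sqrt{1+\kappa}$, which is about $2\sqrt{n/3}$ when $\kappa\gg n$. Let $n,\kappa\to\infty$, at any relative speed. If $b/b_0\to0$, both sides of \eqref{eq:two} are $(1+o(1))N/b$. The speedup is then linear, with no loss in the leading constant. If $b/b_0\to\infty$, both sides are $(1+o(1))\sqrt\kappa/2$, so a mini-batch is asymptotically as good as the full batch. When $b$ is of order $b_0$, the two sides differ by a factor of at most $2+o(1)$.

Varying the batch size does not help when $\kappa\gg n$. If $\sum_tb_t\le W$, then $\prod_t(1-\theta b_t/n)\ge(1-\theta)^{W/n}$, and $\theta\to0$ as $\kappa/n\to\infty$. The optimal work per unit of $\log(1/\epsilon)$, over all uniformly sampled methods, is therefore
\[
(1+o(1))\,\frac n\theta=(1+o(1))\sqrt{\frac{n\kappa}{3+1/n}}.
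\]
For $\kappa\ll n$, by contrast, repeated full passes do help \cite{Hannah}.

\subsection{Comparison with earlier accelerated methods}

Let $1\ll n\ll\kappa$ and $b=1$, and count iterations per unit of $\log(1/\epsilon)$. The guarantee is $\sqrt{6n\kappa}$ for Katyusha, $\sqrt{3n\kappa}$ for SSNM and $\sqrt{1.87n\kappa}$ for BS-SVRG \cite{Katyusha,SSNM,ZSC}. Each of these uses more than one gradient per iteration on average. The best guarantee we know with a gradient oracle is about $\sqrt{n\kappa/2}$, for the SAGA variant in \cite{ZSC}, which treats smooth problems without mini-batching.

The lower bound of Lan and Zhou \cite{LanZhou} is about $\sqrt{n\kappa}/4$. Separable copies of the Drori--Taylor problem give $\sqrt{n\kappa}/2$, as in Theorem~\ref{thm:lower}(iii). The exact value for uniform sampling, $\sqrt{n\kappa/3}$, lies strictly between these lower and upper bounds.

\section{Efficient Implementation}\label{sec:impl}

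The query points can be updated lazily, in the spirit of the delayed updates in \cite{mS2GD}. Write \eqref{eq:y} as $y_{i,k}=\lambda_1y_{i,k-1}+\lambda_2(u_i+c_i)+\lambda_3\hat z_k$, where $\lambda_1<1$. Maintain the single vector $\bar y_k=\lambda_1\bar y_{k-1}+\lambda_3\hat z_k$, with $\bar y_{-1}=0$. Suppose that $i$ was last sampled at iteration $j<k$, with $j=-1$ if it never was. Then $u_i+c_i$ has not changed since, and
\[
y_{i,k}=\bar y_k+\lambda_1^{k-j}(y_{i,j}-\bar y_j)+\lambda_2\frac{1-\lambda_1^{k-j}}{1-\lambda_1}(u_i+c_i).
\]
If $j$ and $y_{i,j}-\bar y_j$ are stored for each $i$, an iteration costs $b$ gradients, one proximal step and $O(bd)$ further operations. The $b$ gradients can be computed in parallel.

\section{Conclusion}

The optimal linear rate for \eqref{eq:P} with one uniform sample per iteration is $1-\theta/n$, and mini-batches well below the size $b_0$ keep the optimal leading constant. Three questions remain open: the exact rate for $b$ of order $b_0$, the exact rate when the indices may be chosen freely, and the exact rate when only the sum $P$ is strongly convex.

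\appendices

\section{Technical Results}

We use two known facts. First, a convex function $f$ on $\R^d$ with a $1$-Lipschitz gradient satisfies \cite[Thm.~2.1.5]{Nesterov}
\begin{equation}\label{eq:interp}
f(y)\le f(y')+\ip{\nabla f(y)}{y-y'}-\tfrac12\|\nabla f(y)-\nabla f(y')\|^2\qquad\text{for all }y,y'.
\end{equation}
Second, for vectors $e_1,\dots,e_n$ and a uniformly random set $A$ of size $b$ \cite[App.~A]{mS2GD},
\begin{equation}\label{eq:var}
\Exp\Big\|\frac1b\sum_{i\in A}e_i-\avg e_i\Big\|^2\le\alpha(b)\avg\|e_i\|^2.
\end{equation}

The potential $\varphi$ in the next lemma is the one used for the triple momentum method in \cite{ZSC}.

\begin{lemma}[Relaxed table update]\label{lem:table}
Let $f$ be convex with a $1$-Lipschitz gradient, $f(0)=0$ and $\nabla f(0)=0$. Then $\varphi\eqdef f-\frac12\|\nabla f\|^2$ is nonnegative. Let $y,y',c\in\R^d$ and $\vartheta\in[0,1]$, and put $u=y'-\nabla f(y')$, $g=\nabla f(y)$ and $e=g-c$. Then
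\[
\varphi(y)+\big\|c+\tfrac{1+\vartheta}2e\big\|^2\le(1-\vartheta)\big(\varphi(y')+\|c\|^2\big)
+\ip g{y-(1-\vartheta)(u+c)}-\tfrac{(1-\vartheta)(3+\vartheta)}4\|e\|^2 .
\]
\end{lemma}

\begin{proof}
Taking $y=0$ in \eqref{eq:interp} gives $\varphi\ge0$. In general, \eqref{eq:interp} reads $\varphi(y)\le\varphi(y')+\ip g{y-u-g}$. For $y'=0$ it reads $\varphi(y)\le\ip g{y-g}$. Combine these two inequalities with weights $1-\vartheta$ and $\vartheta$, and add the identity
\[
\big\|c+\tfrac{1+\vartheta}2e\big\|^2=(1-\vartheta)\|c\|^2+\|g\|^2-(1-\vartheta)\ip gc-\tfrac{(1-\vartheta)(3+\vartheta)}4\|e\|^2,
\]
which follows by substituting $g=c+e$.
\end{proof}

\begin{lemma}[The constants]\label{lem:const}
Let $\kappa\ge1$. In addition to \eqref{eq:const}, put $\hat a=a-\zeta$, $X=V-\zeta$ and $Y=V+\hat a$.
\begin{enumerate}
\item[(a)] We have $1-(1-\gamma)^2\le\theta<1$, with equality on the left for $n=1$. Also $\frac{3n}{3n+1}N\le n/\theta\le N$.
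\item[(b)] We have $\nu<1/2$, $\hat\mu\ge\mu/6$, $2n\hat\mu V=\theta-2a\nu$ and $n\hat\mu V^2=1-a^2$.
\item[(c)] We have $0<\hat a<1$, $X>0$, $Y>1$ and
\begin{align}
n\mu V&=\hat a-(n-1)\zeta,\label{eq:stat}\\
(1-\hat a)(Y-1)+(n-1)\zeta X&=(1-\theta)Y.\label{eq:mass}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equation \eqref{eq:theta} is equivalent to
\begin{equation}\label{eq:theta2}
\kappa(\theta^2-\gamma^2)=n(1-\theta)(3+\theta).
\end{equation}
For positive $\theta$ the left side increases and the right side decreases. So the root lies in $(\gamma,1)$ and increases with $n$. For $n=1$, substitution shows that it is $2\gamma-\gamma^2$. The number $\bar\theta=n/N$ is the positive root of $(n+\kappa)\bar\theta^2+2n\bar\theta=3n$. Comparison with \eqref{eq:theta} gives $\bar\theta\le\theta\le\frac{3n+1}{3n}\bar\theta$.

(b) By (a), $\nu\le\gamma/2$. Since $\gamma\le1/\sqrt2$,
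\[
\kappa\hat\mu=1-2\nu-\kappa\nu^2\ge(1-\gamma)(3-\gamma)/4\ge1/6.
\]
Put $E=(1+\kappa)\theta^2-1$. The definitions give $E=\theta/\nu-2a$ and $\hat\mu=\nu^2E/(2n\zeta)$, and \eqref{eq:theta2} says that $\zeta E=2(1-a^2)$. Hence $2n\hat\mu V=\nu E=\theta-2a\nu$ and $n\hat\mu V^2=\zeta E/2=1-a^2$.

(c) We have $0<\zeta<\frac12<a<1$, $X=\zeta(1+\kappa)\theta$ and $Y=X+a$. Moreover,
\[
2n\mu X=\theta,\qquad 2n(1+\mu)\zeta=1,\qquad \theta X-\zeta=\zeta E=2(1-a^2).
\]
The third relation gives $X>1-a$, so $Y>1$. The first two give $n\mu V+n\zeta=a$, which is \eqref{eq:stat}. They also give $n\zeta X=\frac12(X-\theta\zeta)$, so the left side of \eqref{eq:mass} equals $(1-a)(Y-1)+\frac12(X-\zeta)$. By the third relation, $\frac12(X-\zeta)=(1-a)(Y+1)$. The sum is $2(1-a)Y=(1-\theta)Y$.
\end{proof}

\section{Proofs of the Upper Bounds}

As in \cite{ZSC}, we analyze a shifted problem. Replace $f_i$ and $R$ by
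\[
f_i(x_*+x)-f_i(x_*)-\ip{\nabla f_i(x_*)}x
\qquad\text{and}\qquad R(x_*+x)-R(x_*)+\ip{\nabla F(x_*)}x.
\]
Both algorithms are invariant under this change. One subtracts $x_*$ from the iterates and the query points, and $x_*-\nabla f_i(x_*)$ from $u_i$. From $c_i$ one subtracts $\nabla f_i(x_*)$ in Algorithm~\ref{alg:mb}, and $\nabla f_i(x_*)-\nu x_*$ in Algorithm~\ref{alg:ser}.

We may therefore assume that $x_*=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$, and that $R=r+\frac\mu2\|\cdot\|^2$ with $r$ convex and $r\ge r(0)=0$. Then $\Delta_0=F(x_0)+\frac\mu2\|x_0\|^2$, and for all $x$,
\begin{equation}\label{eq:basic}
\tfrac12\|\nabla f_i(x)\|^2\le f_i(x),\qquad \ip{\nabla f_i(x)}x\ge0.
\end{equation}
Let $\varphi_i\ge0$ be the value of $f_i-\frac12\|\nabla f_i\|^2$ at the last point where $f_i$ was queried. Let $\mathcal E_k$ be the value of $\avg(\varphi_i+\|c_i\|^2)$ at the start of iteration $k$. We write $\Exp_k$ for expectation conditional on the history up to that moment.

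\subsection{Proof of Theorem~\ref{thm:main}}

For all $i$, sampled or not, put $g_{i,k}=\nabla f_i(y_{i,k})$ and $e_i=g_{i,k}-c_i$. Let
\[
\bar g_k=\avg g_{i,k},\qquad \xi_k=G_k-\bar g_k,\qquad \Phi_k=\avg f_i(y_{i,k}).
\]
The points $y_{i,k}$ do not depend on $A_k$. Hence $\Exp_k\xi_k=0$, and $\Exp_k\|\xi_k\|^2\le\alpha(b)\avg\|e_i\|^2$ by \eqref{eq:var}. Also $\xi_{-1}=0$. We use the positive semidefinite quadratic form
\[
\mathcal Q(g,g')=\tfrac\rho2\|g-g'\|^2+\tfrac{1-\rho}2\|g\|^2=\tfrac12\|g\|^2-\rho\ip g{g'}+\tfrac\rho2\|g'\|^2.
\]

\emph{Step 1: the table.} Each index is sampled with probability $p$, and $1-p\vartheta=\rho$. With $\Gamma=(1-\vartheta)(3+\vartheta)/4$, Lemma~\ref{lem:table} gives
\begin{equation}\label{eq:s1}
\Exp_k\mathcal E_{k+1}\le\rho\mathcal E_k+p\avg\ip{g_{i,k}}{y_{i,k}-(1-\vartheta)(u_i+c_i)}-p\Gamma\avg\|e_i\|^2.
\end{equation}

\emph{Step 2: consecutive query points.} Apply \eqref{eq:interp} at $y=y_{i,k}$, with weight $\rho$ for $y'=y_{i,k-1}$ and weight $1-\rho$ for $y'=0$. Averaging over $i$ and using the convexity of $\mathcal Q$, we get
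\begin{equation}\label{eq:s2}
\Phi_k\le\rho\Phi_{k-1}+\avg\ip{g_{i,k}}{y_{i,k}-\rho y_{i,k-1}}-\mathcal Q(\bar g_k,\bar g_{k-1}).
\end{equation}

\emph{Step 3: the proximal steps.} Put $\chi=1-\delta$, so that $\rho=\chi^2$ and $1+h\mu=1/\chi$. For each $k\ge-1$ there is $r'_{k+1}\in\partial r(z_{k+1})$ with
\begin{equation}\label{eq:opt}
z_{k+1}/\chi+hr'_{k+1}=z_k-hG_k.
\end{equation}
For $k\ge0$ let $\pi_k=\ip{r'_k}{z_k}$. Convexity gives $0\le r(z_k)\le\pi_k$ and
\begin{equation}\label{eq:cyc}
\ip{r'_k}{z_{k+1}}\le\pi_k+r(z_{k+1})-r(z_k)\le\pi_k+\pi_{k+1}.
\end{equation}
By \eqref{eq:opt} at index $k-1$, we have $\hat z_k=2z_k-\rho h(G_{k-1}+r'_k)$. Taking squared norms in \eqref{eq:opt} therefore gives
\begin{multline*}
\tfrac1\rho\|z_{k+1}\|^2+\tfrac{2h}\chi\pi_{k+1}+h^2\|r'_{k+1}\|^2\\
=\|z_k\|^2-h\ip{G_k}{\hat z_k}+h^2\big(\|G_k\|^2-\rho\ip{G_k}{G_{k-1}}\big)-\rho h^2\ip{G_k}{r'_k}.
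\end{multline*}
To bound the last term, take the inner product of \eqref{eq:opt} with $r'_k$ and use \eqref{eq:cyc}:
\begin{align*}
-\rho h^2\ip{G_k}{r'_k}&=-\rho h\pi_k+\chi h\ip{r'_k}{z_{k+1}}+\rho h^2\ip{r'_k}{r'_{k+1}}\\
&\le\chi h(\pi_k+\pi_{k+1})+\tfrac{\rho h^2}2\big(\|r'_k\|^2+\|r'_{k+1}\|^2\big).
\end{align*}
Define
\[
Z_k=\tfrac1\rho\|z_k\|^2+\tfrac h\chi\pi_k+\tfrac{h^2}2\|r'_k\|^2-\tfrac{h^2}2\|G_{k-1}\|^2.
\]
Since $\chi\le1/\chi$ and $\rho\le1$, the preceding relations imply
\begin{equation}\label{eq:s3}
Z_{k+1}\le\rho Z_k-h\ip{G_k}{\hat z_k}+h^2\mathcal Q(G_k,G_{k-1}).
\end{equation}

\emph{Step 4: contraction.} If $\omega<1$, put $\eta=\omega^2/(1-\omega)$. If $\omega=1$, then \eqref{eq:cond} forces $\alpha(b)=0$, so every $\xi_k$ vanishes, and we put $\eta=0$. Young's inequality for $\mathcal Q$ and $\Exp_k\xi_k=0$ give
\begin{equation}\label{eq:young}
\omega^2\Exp_k\mathcal Q(G_k,G_{k-1})\le\omega\mathcal Q(\bar g_k,\bar g_{k-1})+\tfrac\eta2\big(\Exp_k\|\xi_k\|^2+\rho\|\xi_{k-1}\|^2\big).
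\end{equation}
Let
\[
\Psi_k=(1-\omega)\mathcal E_k+\omega\Phi_{k-1}+\frac{\omega^2}{h^2}Z_k+\frac\eta2\|\xi_{k-1}\|^2.
\]
Add \eqref{eq:s1}, \eqref{eq:s2} and the conditional expectation of \eqref{eq:s3}, with weights $1-\omega$, $\omega$ and $\omega^2/h^2$. Since $\omega^2/h=\delta/(1+\delta)$, the vector paired with $g_{i,k}$ in the sum is
\[
(1-\omega)p\big[y_{i,k}-(1-\vartheta)(u_i+c_i)\big]+\omega\big[y_{i,k}-\rho y_{i,k-1}\big]-\tfrac\delta{1+\delta}\hat z_k.
\]
It vanishes by \eqref{eq:y}. Using \eqref{eq:young}, and then \eqref{eq:var} and \eqref{eq:cond}, we obtain
\[
\Exp_k\Psi_{k+1}-\rho\Psi_k\le\eta\Exp_k\|\xi_k\|^2-(1-\omega)p\Gamma\avg\|e_i\|^2\le0.
\]

\emph{Step 5: bounds on $\Psi_k$.} Note that $\omega^2/h^2=\mu\frac{1-\delta}{1+\delta}$. By Young's inequality and \eqref{eq:basic},
\[
\omega^2\|G_{k-1}\|^2\le\omega\|\bar g_{k-1}\|^2+\eta\|\xi_{k-1}\|^2\le2\omega\Phi_{k-1}+\eta\|\xi_{k-1}\|^2.
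\]
Hence $\Psi_k\ge\frac{\omega^2}{h^2\rho}\|z_k\|^2\ge\mu\|z_k\|^2$. At the start, \eqref{eq:basic} gives $\mathcal E_0\le2F(x_0)$. Taking squared norms in \eqref{eq:opt} at index $-1$ and using \eqref{eq:basic} again,
\[
Z_0\le\|x_0-h\nabla F(x_0)\|^2-\tfrac{h^2}2\|\nabla F(x_0)\|^2\le\|x_0\|^2+h^2F(x_0).
\]
Thus $\Psi_0\le(2-\omega+\omega^2)F(x_0)+\mu\|x_0\|^2\le2\Delta_0$, and the convergence bound follows.

\emph{Step 6: the explicit parameter.} Let $1/\delta=\sqrt{1+\kappa}+2N/b$. Then
\[
\sqrt\kappa/\omega=\sqrt{\delta^{-2}-1}\ge\sqrt\kappa+2N/b,
\]
so $\omega<1$ and $(1-\omega)/\omega\ge2N/(b\sqrt\kappa)$. Also $\vartheta\le2\delta/p\le n/N=\bar\theta<1$. Since $(1-\bar\theta)(3+\bar\theta)=\kappa\bar\theta^2/n$,
\[
p(1-\vartheta)(3+\vartheta)\frac{(1-\omega)^2}{\omega^2}\ge\frac bn\cdot\frac{\kappa\bar\theta^2}n\cdot\frac{4N^2}{b^2\kappa}=\frac4b\ge4\alpha(b).
\]
This is \eqref{eq:cond}. \qed

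\subsection{Proof of Theorem~\ref{thm:serial}}

Now let $\Psi_k=\mathcal E_k+\hat\mu\|x_k\|^2$. Let $z$ be the proximal point of iteration $k$, and put $\tilde\Psi=\mathcal E_k+\hat\mu\|z\|^2$ and $\hat c_i=c_i+\nu z$.

Suppose that $i$ is sampled. Apply Lemma~\ref{lem:table} with $c=\hat c_i$ and $\vartheta=\theta$. Its inner product term is $\theta\ip{\hat c_i+e}z$, and its last coefficient is $1-a^2$. We also have
\[
\|c_i+ae\|^2-\|c_i\|^2=\|\hat c_i+ae\|^2-\|\hat c_i\|^2-2a\nu\ip ez.
\]
Since $x_{k+1}=z-Ve$, it follows that
\[
n(\Psi_{k+1}-\tilde\Psi)\le-\theta\big(\varphi_i+\|\hat c_i\|^2-\ip{\hat c_i}z\big)
+(\theta-2a\nu-2n\hat\mu V)\ip ez+(n\hat\mu V^2-1+a^2)\|e\|^2.
\]
The last two terms vanish by Lemma~\ref{lem:const}(b). By the definition of $\hat\mu$,
\[
\|\hat c_i\|^2-\ip{\hat c_i}z=\|c_i\|^2+\hat\mu\|z\|^2-(1-2\nu)\ip{\hat c_i+\mu z}z.
\]
Averaging over $i$ gives
\begin{equation}\label{eq:ser}
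\Exp_k\Psi_{k+1}\le\Big(1-\frac\theta n\Big)\tilde\Psi+\frac{\theta(1-2\nu)}n\ip{\bar c+\nu z+\mu z}z.
\end{equation}

The proximal step says that $x_k-z=\hat h(\bar c+\nu z+\mu z+r')$ for some $r'\in\partial r(z)$, and $\ip{r'}z\ge0$. So the last term of \eqref{eq:ser} is at most
\[
\frac{\theta(1-2\nu)}{n\hat h}\ip{x_k-z}z=2\hat\mu\Big(1-\frac\theta n\Big)\ip{x_k-z}z
\le\hat\mu\Big(1-\frac\theta n\Big)\big(\|x_k\|^2-\|z\|^2\big).
\]
Hence $\Exp_k\Psi_{k+1}\le(1-\theta/n)\Psi_k$. By \eqref{eq:basic}, $\Psi_0\le2F(x_0)+(\nu^2+\hat\mu)\|x_0\|^2\le2\Delta_0$. By Lemma~\ref{lem:const}(b), $\Psi_k\ge\frac\mu6\|x_k\|^2$. \qed

\section{Proof of the Lower Bound}

As in \cite{DT}, the hard functions are smoothed maxima of affine pieces that reveal one coordinate after another. The new feature is that the coordinates form a tree. When a coordinate is revealed, part of the remaining solution stays with the same component and the rest passes to the other components. The random embedding that removes the span assumption follows \cite{WS}.

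\subsection{The instance}

Use the constants of Lemma~\ref{lem:const}. Fix an integer $M>T$ and numbers $q,\sigma>0$ with
\begin{equation}\label{eq:qs}
q^2<(1-\hat a)(Y-1)/Y,\qquad \sigma^2<\zeta X/Y.
\end{equation}
By \eqref{eq:mass}, the number $\Lambda=q^2+(n-1)\sigma^2$ is less than $1-\theta$ and can be made arbitrarily close to it.

Let $\mathcal W$ be the set of words over $[n]$ of lengths $1,\dots,M+1$. The \emph{owner} $o(v)$ of a word $v$ is its last letter. Define $s\in\R^{\mathcal W}$ as follows. Put $s_v=1$ if $|v|=1$, and $s_v=0$ if $|v|=M+1$. For $1\le|v|<M$, put $s_{vj}=qs_v$ if $j=o(v)$, and $s_{vj}=\sigma s_v$ otherwise.

The words owned by $i$ split into maximal \emph{chains} $(v_0,v_1,\dots)$ with $v_{k+1}=v_ki$. Every chain ends at length $M+1$. If $|v_0|=1$, we call it a root chain. Otherwise $v_0=wi$ for a \emph{parent} $w$ with $o(w)\ne i$. With $\mathbf e_v$ the standard basis of $\R^{\mathcal W}$, define
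\[
g_{v_k}=\zeta s_w\mathbf e_w-\hat a\sum_{j<k}s_{v_j}\mathbf e_{v_j}-s_{v_k}\mathbf e_{v_k},
\]
omitting the first term for a root chain. Let $u^i\in\R^{\mathcal W}$ have coordinates $Ys_v$ when $o(v)=i$ and $Xs_v$ otherwise. Put
\[
\ell_v(x)=\ip{g_v}{x-u^{o(v)}},\qquad
\psi_i(x)=\sum_{\text{chains $C$ owned by }i}\max\Big\{0,\ \max_{v\in C}\ell_v(x)\Big\}.
\]
Along a chain owned by $i$, let $\beta_k=\ip{g_{v_k}}{u^i}$. By \eqref{eq:qs},
\begin{align}
\beta_{k+1}-\beta_k&=Y\big((1-\hat a)s_{v_k}^2-s_{v_{k+1}}^2\big)>(1-\hat a)s_{v_k}^2,\label{eq:b1}\\
\beta_0&=\zeta Xs_w^2-Ys_{v_0}^2>0\qquad\text{for non-root chains}.\label{eq:b0}
\end{align}

Fix $B>\max_i\|u^i\|^2$. For a matrix $U\in\R^{d\times\mathcal W}$ with orthonormal columns $U_v$, let
\[
H_i(z)=\max\{\psi_i(U^\top z),\ \|z\|^2-B\},\qquad f_i(x)=\min_z\big\{H_i(z)+\tfrac12\|z-x\|^2\big\}.
\]
As the Moreau envelope of a convex function, $f_i$ is convex with a $1$-Lipschitz gradient. Its gradient at $x$ is $x-z$, where $z$ is the minimizer above.

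\begin{lemma}\label{lem:min}
With $R=\frac\mu2\|\cdot\|^2$, the minimizer of $P$ is $x_*=VUs$.
\end{lemma}

\begin{proof}
Let $g^i$ be the sum of $g_v$ over the last words $v$ of the chains owned by $i$. Each word of length at most $M$ that is not owned by $i$ is the parent of exactly one such chain. So $g^i$ has coordinates $-\hat as_v$ when $o(v)=i$ and $\zeta s_v$ otherwise. In particular, $u^i+g^i=Vs$.

All the affine pieces of $\psi_i$ vanish at $u^i$, and $\|u^i\|^2<B$. Hence $Ug^i\in\partial H_i(Uu^i)$, and so $\nabla f_i(VUs)=Ug^i$. Finally, $\sum_ig^i=((n-1)\zeta-\hat a)s=-n\mu Vs$ by \eqref{eq:stat}. Thus $\nabla P(VUs)=0$.
\end{proof}

\subsection{What a query reveals}

Let $D\subseteq\mathcal W$ be closed under taking nonempty prefixes. Its \emph{frontier} $\partial D$ consists of the words outside $D$ whose nonempty proper prefixes all lie in $D$. Put $D^i=D\cup\{v\in\partial D:o(v)=i\}$. Define $\psi_i^D$, $H_i^D$ and $f_i^D$ as above, after deleting the pieces $\ell_v$ with $v\notin D^i$. Since $g_v$ is supported on prefixes of $v$, the function $f_i^D$ depends only on the columns $U_v$ with $v\in D^i$.

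\begin{lemma}\label{lem:hide}
There are $\varepsilon_0>0$ and $B_1\ge2V\|s\|$, independent of $d$, $U$, $D$ and $i$, with the following property. Suppose that $\|x\|\ge B_1$, or that $|\ip{U_v}x|\le\varepsilon_0$ for all $v\notin D$. Then $f_i$ and $f_i^D$ have the same value and the same gradient at $x$.
\end{lemma}

\begin{proof}
Let $z$ be the minimizer in the definition of $f_i^D(x)$. Since $H_i\ge H_i^D$, it suffices to show that $H_i(z)=H_i^D(z)$.

We have $\psi_i^D\le\psi_i$, and $\psi_i$ grows at most linearly. So if $B_1$ is large and $\|x\|\ge B_1$, both $H_i$ and $H_i^D$ equal $\|\cdot\|^2-B$ near $x/3$. Then $z=x/3$ and we are done.

In the second case, optimality gives $x-z=tUg+2(1-t)z$ for some $t\in[0,1]$ and $g\in\partial\psi_i^D(U^\top z)$. Hence
\[
\tilde z\eqdef U^\top z=\frac{U^\top x-tg}{3-2t}.
\]
The vector $g$ is a sum, over the chains $C$ owned by $i$, of convex combinations of $0$ and the $g_v$ with $v\in C\cap D^i$. It vanishes outside $D^i$, and its coordinate at $v\in D^i\setminus D$ lies in $[-s_v,0]$. Therefore
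\[
|\tilde z_v|\le\varepsilon_0\quad(v\notin D^i),\qquad \tilde z_v\le s_v+\varepsilon_0\quad(v\in D^i\setminus D).
\]

Consider a deleted piece $\ell_{v_l}$ in a chain $(v_0,v_1,\dots)$ owned by $i$. Suppose first that $v_0\notin D^i$. Then the chain has a parent $w\notin D$, and $w\notin D^i$ because $o(w)\ne i$. The support of $g_{v_l}$ thus avoids $D^i$. By \eqref{eq:b1} and \eqref{eq:b0}, $\ell_{v_l}(\tilde z)=-\beta_l+O(\varepsilon_0)<0$ for small $\varepsilon_0$.

Otherwise, let $v_k$ be the last word of the chain that lies in $D^i$. Then $k<l$. Also $v_k\notin D$, since otherwise $v_{k+1}\in D^i$. The vector $g_{v_l}-g_{v_k}$ has coordinate $(1-\hat a)s_{v_k}$ at $v_k$, and the rest of its support avoids $D^i$. By \eqref{eq:b1},
\[
\ell_{v_l}(\tilde z)-\ell_{v_k}(\tilde z)\le(1-\hat a)s_{v_k}^2-(\beta_l-\beta_k)+O(\varepsilon_0)<0
\]
for small $\varepsilon_0$.

These are finitely many conditions on $\varepsilon_0$, and they involve neither $d$ nor $U$. Once they hold, restoring the deleted pieces does not change the value at $\tilde z$.
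\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $U$ uniformly at random, independently of the random bits of the method and of the sampling. Define an \emph{ideal run} as follows. Start with $D_0=\emptyset$. In round $t$, answer the queries to each $i\in A_t$ using $f_i^{D_{t-1}}$, and then set
\[
D_t=D_{t-1}\cup\{v\in\partial D_{t-1}:o(v)\in A_t\}.
\]

Condition on all the random bits. Through round $t$, the ideal run reads only the columns of $U$ indexed by $D_t$. Given these columns, the next queries (or the output) are fixed. Each unread column is uniform on the unit sphere of their orthogonal complement, which has dimension at least $d-|\mathcal W|$.

Fix $\varepsilon\in(0,\varepsilon_0]$. Call a query or output $x$ \emph{bad} if $\|x\|<B_1$ and $|\ip{U_v}x|>\varepsilon$ for some column that is unread when $x$ is chosen. If the method makes at most $J$ queries, Markov's inequality bounds the probability of a bad point by
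\[
\frac{(J+1)\,|\mathcal W|\,B_1^2}{\varepsilon^2(d-|\mathcal W|)},
\]
which tends to zero as $d\to\infty$.

If no point is bad, then the real run equals the ideal run, by Lemma~\ref{lem:hide} and induction on $t$. In that case Lemma~\ref{lem:min} gives
\begin{equation}\label{eq:err}
\|\hat x-x_*\|^2\ge V^2\sum_{v\notin D_T}s_v^2-2V\varepsilon\|s\|_1 .
\end{equation}
For $\|\hat x\|<B_1$ this follows by projecting on the unread columns. For $\|\hat x\|\ge B_1\ge2\|x_*\|$ it follows from $\|\hat x-x_*\|\ge\|x_*\|$.

Let $S_t=\sum_{v\in\partial D_t}s_v^2$, so that $S_0=n$. Words in $\partial D_t$ have length at most $t+1$. The children of a word $v$ with $|v|<M$ have total squared weight $\Lambda s_v^2$. Summing over the subtrees rooted at the frontier,
\[
\sum_{v\notin D_T}s_v^2\ge\frac{1-\Lambda^{M-T}}{1-\Lambda}S_T,\qquad\text{while}\qquad \|s\|^2\le\frac n{1-\Lambda}.
\]
The norm $\|x_*\|=V\|s\|$ does not depend on $U$. Given any $\varepsilon'>0$, take $\varepsilon$ small and then $d$ large. By \eqref{eq:err},
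\begin{equation}\label{eq:final}
\frac{\Exp\|\hat x-x_*\|^2}{\|x_*\|^2}\ge(1-\Lambda^{M-T})\frac{\Exp S_T}n-\varepsilon',
\end{equation}
where the expectations include $U$. Some fixed $U$ makes the left side at least as large. It remains to bound $\Exp S_T$.

\emph{Part (i).} Condition on the batch sizes. In round $t$, each frontier word is replaced by its children with probability $b_t/n$, whatever the earlier batches were. Hence
\[
\frac{\Exp S_T}n=\Exp\prod_{t=1}^T\Big(1-\frac{(1-\Lambda)b_t}n\Big)
\ge\Big(\frac\Lambda{1-\theta}\Big)^T\Exp\prod_{t=1}^T\Big(1-\frac{\theta b_t}n\Big).
\]
The last expectation is $\Pi$, and $\Pi\ge(1-\theta)^T>0$. Choose $\Lambda$ close to $1-\theta$, then $M$ large, then $\varepsilon'$ small. The right side of \eqref{eq:final} is then at least $c\,\Pi$.

\emph{Part (ii).} On problems with $f_1=\dots=f_n$, any method acts as a uniformly sampled method for a single component, with all $b_t=1$. Apply part (i) with $n=1$, together with Lemma~\ref{lem:const}(a).

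\emph{Part (iii).} We may assume that $T=W$ and that each round has one query. Let $A_t$ consist of its index. In the construction keep only the words $ii\cdots i$, so that there are $n$ root chains and no others. Take $V$, $\hat a$, $Y$ and $q$ as for one component with condition number $\kappa/n$, and then set $\zeta=0$, $X=V$ and $\Lambda=q^2$.

For those parameters, \eqref{eq:stat} says that $n\mu V=\hat a$. Hence the proofs of Lemma~\ref{lem:min}, Lemma~\ref{lem:hide} and \eqref{eq:final} apply unchanged; none of them used the uniformity of $A_t$. If component $i$ is queried $k_i$ times, convexity gives
\[
S_T=\sum_{i=1}^n\Lambda^{k_i}\ge n\Lambda^{W/n}.
\]
By Lemma~\ref{lem:const}, $\Lambda$ can be taken arbitrarily close to $(1-\sqrt{n/(n+\kappa)})^2$. We conclude as in part (i). \qed

\begin{thebibliography}{99}

\bibitem{SVRG}
R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' \emph{NIPS}, 2013.

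\bibitem{SAGA}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' \emph{NIPS}, 2014.

\bibitem{mS2GD}
J.~Kone\v{c}n\'y, J.~Liu, P.~Richt\'arik, and M.~Tak\'a\v{c}, ``Mini-batch semi-stochastic gradient descent in the proximal setting,'' \emph{arXiv:1504.04407}, 2015.

\bibitem{LanZhou}
G.~Lan and Y.~Zhou, ``An optimal randomized incremental gradient method,'' \emph{Mathematical Programming}, vol.~171, 2018.

\bibitem{Katyusha}
Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{JMLR}, vol.~18, 2018.

\bibitem{SSNM}
K.~Zhou, ``Direct acceleration of SAGA using sampled negative momentum,'' \emph{arXiv:1806.11048}, 2018.

\bibitem{DASVRDA}
T.~Murata and T.~Suzuki, ``Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization,'' \emph{arXiv:1703.00439}, 2017.

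\bibitem{WS}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' \emph{NIPS}, 2016.

\bibitem{ZSC}
K.~Zhou, A.~M.-C. So, and J.~Cheng, ``Boosting first-order methods by shifting objective: New schemes with faster worst-case rates,'' \emph{arXiv:2005.12061}, 2020.

\bibitem{TMM}
B.~Van~Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Systems Letters}, vol.~2, 2018.

\bibitem{DT}
Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{Journal of Complexity}, vol.~68, 2022.

\bibitem{ProxTMM}
M.~Upadhyaya, D.~Berg~Thomsen, A.~Dieuleveut, and A.~B. Taylor, ``An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit,'' \emph{arXiv:2605.22929}, 2026.

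\bibitem{fista}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sciences}, vol.~2, 2009.

\bibitem{Hannah}
R.~Hannah, Y.~Liu, D.~O'Connor, and W.~Yin, ``Breaking the span assumption yields fast finite-sum minimization,'' \emph{NeurIPS}, 2018.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
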